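# Discrete denoising against unknown convex segmentations in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete denoising of $d$-dimensional data of size $n$ whose characteristics change between regions of unknown position and shape. The reference is a genie that sees the clean data, selects $m$ disjoint convex regions, and applies its own sliding window denoiser to each of them and to the background. In the plane the regions are arbitrary. In higher dimensions they are polytopes with a bounded number of facets that are no thinner than the grid. We show that for a fixed window the minimax regret is $\Theta(\sqrt{m/n})$ for all $1\le m\le n$. The lower bound holds even if the segmentation is revealed, so not knowing it costs only a constant factor. The main tool is a new geometric theorem: in every dimension, packings by convex bodies have bounded entropy per body. For two-dimensional data the optimal regret is attained in polynomial time, and in time $O(n\log n)$ when the regions are axis-parallel rectangles.

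## 1 Introduction

A discrete denoiser estimates finite-alphabet data from the output of a known discrete memoryless channel. The DUDE [1] does so asymptotically as well as the best sliding window denoiser, whatever the clean data are. The S-DUDE [2] competes with denoisers that change $m$ times along a sequence, and it succeeds whenever $m=o(n)$.

Moon, Weissman and Kim [3] carried this result to images. They regarded learning a general segmentation from noisy data as too ambitious, and restricted the genie to quadtree decompositions with $m$ leaves. A Peano–Hilbert scan then reduces the problem to one dimension and gives regret of order $\sqrt{(m/n)\log(en/m)}$ for a fixed window. They left more general segmentations to future work. The restriction matters: a single slanted boundary across an image needs about $\sqrt n$ quadtree leaves, and $\sqrt n$ stripes defeat every scan (Section 2.3).

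We replace the intervals of the one-dimensional theory by convex regions of any orientation and elongation. In the plane this covers every polygonal map with $O(m)$ edges, and every arrangement of $m$ disjoint convex objects with curved boundaries. Our results are as follows.

- In every dimension, one denoiser attains regret $O(\sqrt{m/n})$ simultaneously for all $m$ (Theorem 2).
- No denoiser does better, even one that is told the segmentation (Theorem 3). Hence $m=o(n)$ is necessary and sufficient for vanishing regret.
- In the plane our denoiser runs in polynomial time (Theorem 4). For $d\ge3$ we do not have an efficient implementation.

The difficulty is that a region of volume $n/m$ can be placed in polynomially many (in $m$) essentially different ways at each location. Describing the regions separately therefore takes order $m\log m$ bits, even at constant relative accuracy. Theorem 1 shows that disjointness reduces this to $O(m)$ bits. Its proof uses neither a scan nor a recursive partition. It shows that any overfull collection of candidate regions has superlinearly many conflicts, and then counts the conflict-free subcollections. As a by-product, a lattice polytope of volume $V$ has at most $e^{O(V)}$ lattice triangulations in every fixed dimension.

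Estimation over data-dependent partitions has a long history under squared error. It includes dyadic CART and wedgelets [5, 6], complexity-penalized estimators [7], and rectangular partitions in several dimensions [8, 9]. These analyses pay a logarithmic price per region, which would put a logarithm in the regret here. Agnostic learning of a single planar polygon or convex set is treated in [10].

Several of our tools are borrowed. The counting recursion is that of Kleitman and Winston [11]. Its use with a crossing inequality goes back to Ajtai, Chvátal, Newborn and Szemerédi [12], and the overlap estimate is in the manner of Córdoba [13]. The planar algorithm combines Preparata's trapezoid method [14] with dynamic programming over trapezoids, as used by Agarwal and Suri [15]. That construction multiplies the number of pieces by a logarithm. We avoid the loss by charging small pieces less, as Scott and Nowak [16] did for decision trees. The converse follows Viswanathan and Ordentlich [4].

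Section 2 fixes notation and explains why scanning is not enough. Section 3 contains the results and their proofs. Section 4 gives two geometric illustrations, and Section 5 lists open problems.

## 2 Notation, Preliminaries, and Motivation

### 2.1 Notation

The clean, noisy and reconstruction alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X}$ are finite, with $|\mathcal Z|\ge2$. The channel matrix $\Pi$ is known and has full row rank, and $\Lambda$ is the loss function. Let $\mathcal S$ be the set of single-symbol denoisers $\sigma:\mathcal Z\to\hat{\mathcal X}$. As in [2, 3], the rank condition gives an estimated loss $\ell$ with
$$E_x\,\ell(Z,\sigma)=E_x\,\Lambda(x,\sigma(Z))\qquad\text{for all }x,\sigma. \tag{1}$$
Fix $L>0$ with $|\ell(z,\sigma)-\Lambda(x,\sigma(z))|\le L$ for all $x,z,\sigma$.

We fix the dimension $d\ge2$ and a bound $f\ge2d$ on the number of facets. Unless stated otherwise, $C,c,\beta$ are positive constants depending only on $d$ and $f$, and they may change from line to line. Throughout, $\alpha=2/5$. We use only that $1/3<\alpha<1/2$. For an ellipsoid $E$, we write $rE$ for its dilate by $r$ about its own center.

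### 2.2 Standard tools

The first two facts can be found in [17].

**(F1)** Let $(\eta_t)_{t\in B}$ be independent and centered, with $|\eta_t|\le L$. If $\mathcal C$ has VC dimension at most $D\ge1$, then $E\max_{A\in\mathcal C}|\sum_{t\in A\cap B}\eta_t|\le CL\sqrt{D|B|}$.

**(F2)** Let $F$ be a function of independent variables that changes by at most $c_t$ when the $t$-th variable changes, with $\sum_tc_t^2\le4\tau^2$. Then $Ee^{\theta(F-EF)}\le e^{\theta^2\tau^2/2}$ and $\Pr(F-EF>u)\le e^{-u^2/2\tau^2}$.

**(F3)** (John [18]) Every convex body $K\subset\mathbb R^d$ contains an ellipsoid $J(K)$ with $K\subset dJ(K)$.

**(F4)** (Blichfeldt [19]) A convex body that contains $d+1$ affinely independent lattice points contains at most $d!\operatorname{vol}+d$ lattice points. By Pick's formula, a convex lattice polygon of area $a>0$ contains between $a$ and $6a$ lattice points.

**(F5)** (Crossing lemma [12], with the usual constant) A straight-line drawing of a graph with $n$ vertices and $e\ge4n$ edges has at least $e^3/(64n^2)$ crossing pairs of edges.

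### 2.3 Motivation

The scheme of [3] needs an ordering of the sites along which every reference segmentation switches $o(n)$ times. Take any ordering of $\{1,\dots,N\}^d$, where $n=N^d$. Some coordinate differs in at least $(n-1)/d$ of the consecutive pairs. Assign one of two denoisers at random to each of the $N$ layers orthogonal to that coordinate. The expected number of switches is at least $(n-1)/(2d)$.

So for every scan, some segmentation with only $n^{1/d}$ convex regions has linearly many switches, and the guarantee of [2] becomes void. To reach $m=o(n)$ we must work with the regions directly.

## 3 Competing with Convex Segmentations

Section 3.1 defines the reference class. Sections 3.2 and 3.3 develop the geometry, Section 3.4 gives the scheme and its guarantees, and Section 3.5 gives the algorithm.

### 3.1 Data, contexts and scenes

The sites are $\mathcal T=\{1,\dots,N\}^d$, and $Q=[\frac12,N+\frac12]^d$ has volume $n=N^d$. Fix $2k$ distinct nonzero offsets. The context $\mathbf c_t\in\mathcal Z^{2k}$ lists the noisy symbols at these offsets from $t$, with a fixed symbol outside $\mathcal T$. A $k$-th order denoiser $s$ assigns to each context $\mathbf c$ an element $s(\mathbf c)\in\mathcal S$. Put
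$$\Lambda_t(s)=\Lambda\big(x_t,s(\mathbf c_t)(Z_t)\big),\qquad \ell_t(s)=\ell\big(Z_t,s(\mathbf c_t)\big),\qquad \xi_t(s)=\ell_t(s)-\Lambda_t(s).$$

A convex set is *thick* if its closure contains a translate of a $d$-dimensional simplex with integer vertices. For example, a set is thick if it contains a unit cube or $d+1$ affinely independent sites. We define *packings*, their *regions* $A\subset\mathcal T$, and the *size* $\|A\|$ of a region as follows.

- For $d=2$, a packing is given by disjoint convex sets, with no further restriction. The regions are the sets of sites in them, and $\|A\|=|A|$.
- For $d\ge3$, a packing is given by disjoint thick subsets of $Q$, each an intersection of at most $f$ open or closed half-spaces. The regions are the sets of sites in them, and $\|A\|$ is the volume of the polytope.

In both cases the sizes in a packing sum to at most $n$. A packing is *simple* if each region is the set of sites in an intersection of at most $f$ half-spaces. This is automatic for $d\ge3$.

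A *scene* $\mathbf S$ consists of a packing, a $k$-th order denoiser for each region, and a $k$-th order denoiser $s_0$ for the remaining sites. Let $\mathbf S_t$ be the denoiser it uses at $t$. The performance target is
$$D_{k,m}(x,Z)=\min_{\mathbf S\text{ with at most }m\text{ regions}}\ \frac1n\sum_{t\in\mathcal T}\Lambda_t(\mathbf S_t).$$
Quadtree decompositions with $m$ leaves, and their $d$-dimensional analogues, are included. The normalized loss of a denoiser $\hat{\mathbf X}$ is written $L_{\hat{\mathbf X}}(x,Z)$.

### 3.2 The entropy of convex packings

We first count independent sets in a graph whose large subsets have superlinear degree.

**Lemma 1.** *Let $M,\kappa_0\ge1$ and $0<\gamma\le1$. Suppose that in a finite graph every set $U$ of $\kappa M$ vertices, $\kappa\ge\kappa_0$, contains a vertex with at least $\kappa^{1+\gamma}$ neighbors in $U$. Then, with $\beta=\gamma/(2+\gamma)$ and $C=C(\gamma,\kappa_0)$,*
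$$\sum_{\omega\text{ independent}}y^{|\omega|}\le\exp(CMy^\beta)\qquad(0<y\le1). \tag{2}$$

*Proof:* Let $\Phi(U)$ be the sum in (2) restricted to $\omega\subset U$. Choose $\kappa_1\ge\kappa_0$ so that $e^{-\kappa^{\gamma/2}}\le\frac12\kappa^{-1-\gamma/2}$ for all $\kappa\ge\kappa_1$. Put $\kappa_2=\kappa_1y^{-1/(1+\gamma/2)}$ and
$$\eta_i=\begin{cases}y,& i\le\kappa_2M,\\ (i/M)^{-1-\gamma/2},& i>\kappa_2M,\end{cases}\qquad\psi(u)=\sum_{i\le u}\eta_i .$$
The sequence $\eta_i$ is nonincreasing. We show by induction on $u=|U|$ that $\Phi(U)\le e^{\psi(u)}$.

For $u\le\kappa_2M$ we have $\Phi(U)\le(1+y)^u$. Otherwise let $\kappa=u/M$ and take a vertex $w\in U$ with at least $\kappa^{1+\gamma}$ neighbors in $U$. An independent set either omits $w$, or contains $w$ and omits its neighbors. Hence
$$\Phi(U)\le e^{\psi(u)}\big(e^{-\eta_u}+y\,e^{-\kappa^{1+\gamma}\eta_u}\big)\le e^{\psi(u)}\Big(1-\frac{\eta_u}2+e^{-\kappa^{\gamma/2}}\Big)\le e^{\psi(u)}.$$
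Finally, $\psi(\infty)\le y\kappa_2M+y+(2/\gamma)M\kappa_2^{-\gamma/2}\le CMy^\beta$. $\blacksquare$

The next theorem is the geometric core of the paper. With $y=1$, it says that if each body is recorded up to a bounded affine distortion, a set with room for $M$ bodies admits only $e^{O(M)}$ packings. Smaller values of $y$ will handle sparse packings.

**Theorem 1.** *Let $Q\subset\mathbb R^d$ be any bounded measurable set, $0<v\le\operatorname{vol}Q$, and $M=\operatorname{vol}(Q)/v$. There are a finite set $\mathcal E$ of ellipsoids and a map $K\mapsto E(K)\in\mathcal E$, defined on the convex bodies $K\subset Q$ with $v\le\operatorname{vol}K<2v$, with the following properties.*

*a) $K\subset(2d+2)E(K)$ and $\operatorname{vol}E(K)<2v$.*

*b) Bodies with disjoint interiors receive distinct ellipsoids. The family $\Omega$ of all sets $\{E(K_1),\dots,E(K_p)\}$, $p\ge0$, obtained from bodies with pairwise disjoint interiors satisfies*
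$$\sum_{\omega\in\Omega}y^{|\omega|}\le\exp(CMy^\beta)\qquad(0<y\le1). \tag{3}$$

*Here $C$ and $\beta>0$ depend only on $d$.*

*Proof:* Call ellipsoids $E,E'$ *close* if $\frac12E\subset E'\subset2E$ and $\frac12E'\subset E\subset2E'$. This relation is affine invariant. Write ellipsoids as images of the unit ball under maps $u\mapsto b+Hu$. If both have semi-axes at least $\rho$ and $|b-b'|+\|H-H'\|_{\rm op}\le\rho/2$, their support functions differ by at most $\rho/2$ on unit vectors, so they are close. Covering the parameters by a grid gives:

($*$) Among ellipsoids with semi-axes in $[\rho,R]$ and centers in a ball of radius $R$, at most $(CR/\rho)^{d^2+d}$ are pairwise non-close.

*The graph.* The ellipsoids $J(K)$ of (F3) lie in $Q$ and have volumes in $[v/d^d,2v)$. Let $\mathcal E$ be a maximal pairwise non-close family of them. It is finite by ($*$). Let $E(K)\in\mathcal E$ be close to $J(K)$. Then
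$$\tfrac12E(K)\subset K\subset dJ(K)\subset(2d+2)E(K),$$
which gives a). Call $E^\circ=\frac12E$ the *core* of $E$, and join two members of $\mathcal E$ if their cores overlap in positive volume. Bodies with disjoint interiors receive distinct, nonadjacent ellipsoids. So it remains to check the hypothesis of Lemma 1.

*Large overlaps are rare.* Fix $E\in\mathcal E$ and $0<\delta\le1$, and suppose $\operatorname{vol}(E^\circ\cap E'^\circ)\ge\delta v$. Apply an affine map that takes $E^\circ$ to the unit ball. Now $E'^\circ$ has volume of order one and meets the ball in volume at least $c\delta$. It lies in a slab whose width is twice its smallest semi-axis, so that semi-axis is at least $c\delta$. Its largest semi-axis, and the norm of its center, are then at most $C\delta^{-(d-1)}$. By ($*$), at most $C\delta^{-D}$ members $E'\in\mathcal E$ have such an overlap with $E$, where $D=d^2(d+1)$.

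*Degrees.* Let $U\subset\mathcal E$ have $\kappa M$ members. The cores lie in $Q$ and have volumes between $cv$ and $2v$. By the Cauchy–Schwarz inequality,
$$\sum_{E,E'\in U}\operatorname{vol}(E^\circ\cap E'^\circ)=\int_Q\Big(\sum_{E\in U}\mathbf 1_{E^\circ}\Big)^2\ge\frac{(cv\kappa M)^2}{\operatorname{vol}Q}=c^2\kappa^2Mv.$$
Hence some $E\in U$ has total overlap at least $c^2\kappa v$ with the members of $U$. Take $\delta=\kappa^{-1/(2D)}$. Overlaps of volume at least $\delta v$ contribute at most $Cv\sqrt\kappa$, which is less than half of $c^2\kappa v$ for large $\kappa$. The rest comes from overlaps smaller than $\delta v$. So $E$ has at least $c^2\kappa/(2\delta)-1$ neighbors in $U$, and this exceeds $\kappa^{1+1/(3D)}$ once $\kappa\ge\kappa_0(d)$. Lemma 1 gives (3). $\blacksquare$

For thick bodies, these ellipsoids contain few lattice points:
$$K\text{ thick}\quad\Longrightarrow\quad|(2d+2)E(K)\cap\mathbb Z^d|\le Cv. \tag{4}$$
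Indeed, if $F=(2d+2)E(K)$ contains a lattice point $z$, then $3F\supset z+(F-F)$ contains a $d$-dimensional lattice simplex. Now apply (F4), noting that $2v>\operatorname{vol}K\ge1/d!$.

In the plane we also allow collinear regions, which need a separate count.

**Lemma 2.** *Let $d=2$ and let $2\le v\le n$ be an integer. Each collinear region with $2v\le|A|<4v$ can be given a label, so that all regions with a given label lie in one set of at most $7v$ sites. The regions of a packing receive distinct labels, and the resulting label sets satisfy (3) with $M=n/v$.*

*Proof:* On each line, divide the sites into consecutive blocks of $v$, discarding a remainder. Label $A$ by a block that it contains. Then $A$ lies within $3v$ sites of that block along the line. Join two blocks if the segments they span meet. The labels of a packing are distinct and form an independent set.

Take $\kappa M$ blocks, $\kappa\ge8$, and connect consecutive sites within each. This draws a graph on $\mathcal T$ with at least $\kappa n/2$ edges. By (F5) it has at least $\kappa^3n/512$ crossings. Two blocks account for at most one crossing, so some block has at least $\kappa^2v/256$ neighbors. This exceeds $\kappa^{3/2}$ for large $\kappa$, and Lemma 1 applies. $\blacksquare$

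### 3.3 Trapezoid trees in the plane

Let $d=2$. A *trapezoid* is a set $\{t\in\mathcal T:t_1\in I,\ g(t_1)<t_2<h(t_1)\}$, where $I$ is an interval of integers and $g,h$ are affine. A *trapezoid tree* is a binary tree of nonempty trapezoids with root $\mathcal T$, in which each internal node is split into its two children by a half-plane. Any set of its leaves is a simple packing. A scene is *hierarchical* if its regions are leaves of such a tree.

**Lemma 3.** *For every planar packing $\{A_i\}$ there is a trapezoid tree in which each $A_i$ is a union of leaves, and these leaves satisfy $\sum_A|A|^\alpha\le C\sum_i|A_i|^\alpha$.*

*Proof:* *Step 1: triangles.* Let $K=\operatorname{conv}A_i$ have positive area. Join a leftmost and a rightmost vertex by a chord. Circumscribe a parallelogram with sides vertical and parallel to that chord. Four vertices of contact, including the ends of the chord, span at most two triangles. What remains of $K$ is at most four caps. Each cap lies in a triangle of area at most $\operatorname{area}K$ whose base is the chord of the cap.

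We now use Archimedes' exhaustion. Given a cap in such a triangle of area $a$, remove the triangle spanned by its chord and a vertex farthest from the chord. If that vertex is at relative height $h$, the two remaining caps lie in triangles with areas $a_1+a_2=h(1-h)a\le a/4$. Thus $a_1^\alpha+a_2^\alpha\le2^{1-3\alpha}a^\alpha$. Since $\alpha>1/3$, iteration triangulates $K$ by lattice triangles $\Delta$ with $\sum(\operatorname{area}\Delta)^\alpha\le C(\operatorname{area}K)^\alpha$. By (F4), $\sum|\Delta\cap\mathcal T|^\alpha\le C|A_i|^\alpha$.

Enlarge each triangulated polygon slightly about an interior point, enclose each collinear region in a thin triangle, and apply a much smaller generic translation. The hulls are compact and disjoint, so we obtain disjoint open triangles that cover exactly the sites of the regions and have no site on their boundaries. No triangle gains a site. Cut each triangle vertically at its middle vertex. This gives disjoint *pieces*, each bounded by one line below and one line above, and at most doubles the sum of $\alpha$-th powers.

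*Step 2: slices.* Let $A\ne\emptyset$ be the set of sites in a piece, and let $I=[u_0,u_0+w]$ be its range of columns. For each maximal dyadic interval $J\subset I$, let the *slice* $A_J$ consist of the sites of $A$ in the columns $J$. We claim that
$$\sum_J|A_J|^\alpha\le C|A|^\alpha. \tag{5}$$
We may assume $w\ge1$. The intervals form two runs, with lengths strictly increasing from either end of $I$. Consider the left run $J_1,J_2,\dots$; the other is symmetric. The set $A^{(i)}=A_{J_1}\cup\dots\cup A_{J_i}$ occupies fewer than $2|J_i|$ columns.

Vertical chords of $\operatorname{conv}A$ have length at most $2\operatorname{area}(\operatorname{conv}A)/w\le2|A|/w$. If $A^{(i)}$ is not collinear, (F4) therefore gives $|A_{J_i}|\le24|J_i||A|/w$. Since $|J_i|\le2w$, these terms form a geometric series of total at most $C|A|^\alpha$.

The other indices form an initial run, whose sites are $r\le|A|$ consecutive lattice points of one line. If the line is vertical, there is one nonempty slice. Otherwise let $b$ be the column spacing of these points.

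- The slices with $|J_i|\le b/2$ contain at most one site in total.
- The remaining slices have at most $3|J_i|/b$ sites each, and all nonempty ones except the last have $|J_i|\le rb$.

Summing another geometric series, and bounding the last slice by $|A|$, proves (5).

*Step 3: the tree.* Discard pieces without sites and trim the others to their column ranges. Process the dyadic intervals $J$ from the top down, starting with the single cell $\mathcal T$. When $J$ is reached, the cells over $J$ are the gaps between the pieces whose ranges contain the parent of $J$.

The pieces whose ranges contain $J$ are disjoint convex sets that cross the slab over $J$ from side to side. They are therefore ordered vertically, and each new one lies in a single gap. Cut along the two lines of each new piece, and make its slice a leaf. If $J$ is a single column, make the gaps leaves; they contain no site of any region. Otherwise cut each gap between the two halves of $J$. Skip cuts that have an empty side. All cells are trapezoids, and the leaves inside the regions are the nonempty slices. $\blacksquare$

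### 3.4 Derivation of the scheme and performance guarantees

Put
$$\Gamma=L\,|\mathcal S|\sqrt{(k+1)|\mathcal Z|^{2k}},\qquad\tau=(2k+1)L\sqrt n,$$
and note that $(2k+1)L\le2\Gamma$. For $\mu\in\{1,2,4,\dots\}$ with $\mu\le n$, define the penalty
$$\operatorname{pen}_\mu(\mathbf S)=\sqrt{n\mu}+(n/\mu)^{1/2-\alpha}\sum_{A}\|A\|^\alpha,$$
where the sum is over the regions of $\mathbf S$. If there are at most $m$ regions and $m/2<\mu\le m$, Hölder's inequality gives
$$\operatorname{pen}_\mu(\mathbf S)\le3\sqrt{nm}. \tag{6}$$

#### 3.4.1 Accuracy of the estimated loss

For $A\subset\mathcal T$ let $G(A)=\max_s|\sum_{t\in A}\xi_t(s)|$, the maximum being over all $k$-th order denoisers. Let $\mathcal C$ be the family of sets of sites cut out by at most $f$ half-spaces. Its VC dimension is bounded in terms of $d$ and $f$. We first treat one region in a known location.

**Lemma 4.** *For every $B\subset\mathcal T$, $\ E\max_{A\in\mathcal C,\,A\subset B}G(A)\le C\Gamma\sqrt{|B|}$.*

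*Proof:* Color the sites greedily with $4k+1$ colors, so that no site lies in the context of another site of the same color. Let $B_{q,\mathbf c}$ be the set of sites of $B$ with color $q$ and context $\mathbf c$. Then
$$G(A)\le\sum_{q,\mathbf c}\sum_{\sigma\in\mathcal S}\Big|\sum_{t\in A\cap B_{q,\mathbf c}}\big(\ell(Z_t,\sigma)-\Lambda(x_t,\sigma(Z_t))\big)\Big|.$$
Given the symbols of all colors other than $q$, the sets $B_{q,\mathbf c}$ are fixed. The summands are then independent, and centered by (1). By (F1), the expected maximum is at most $CL|\mathcal S|\,E\sum_{q,\mathbf c}|B_{q,\mathbf c}|^{1/2}$. The Cauchy–Schwarz inequality completes the proof. $\blacksquare$

We now pass to all simple scenes at once.

**Lemma 5.** *There is $\lambda=C\Gamma$ such that, for every clean array $x$,*
$$Y=\sup_{\mu}\ \sup_{\mathbf S\text{ simple}}\Big\{\Big|\sum_t\xi_t(\mathbf S_t)\Big|-\lambda\operatorname{pen}_\mu(\mathbf S)\Big\}$$
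*satisfies $EY\le0$ and $\Pr(Y>u)\le e^{-u^2/2\tau^2}$ for all $u\ge0$.*

*Proof:* Adding and subtracting the background denoiser on each region gives
$$\Big|\sum_t\xi_t(\mathbf S_t)\Big|\le G(\mathcal T)+2\sum_AG(A). \tag{7}$$

*Step 1: types.* Associate with each region a thick convex body. For $d\ge3$ it is the closed polytope, and for a non-collinear planar region it is the convex hull. Sort these regions into types according to the power of two $v$ for which the volume of the body lies in $[v,2v)$. Sort the collinear planar regions with at least four sites into further types, by $2v\le|A|<4v$. In all cases $v\le\|A\|\le n$, and there are at most two types for each $v$.

By Theorem 1, (4) and Lemma 2, each region of a given type has a label. Each label has an *envelope* of at most $Cv$ sites that contains all regions with that label. The label sets $\omega$ of packings satisfy (3) with $M=n/v$. We may use the same $\beta$ for all types.

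*Step 2: one type.* Let $F_\omega$ be the maximum of $\sum_AG(A)$ over simple packings of this type with label set $\omega$. By Lemma 4, $EF_\omega\le C\Gamma\sqrt v\,|\omega|$.

Let $U$ be the union of the envelopes of $\omega$. Changing $Z_t$ changes $\xi_{t'}$ only if $t'=t$ or $t$ is in the context of $t'$, and then by at most $2L$. The regions are disjoint, so $F_\omega$ changes by at most $c_t=2L\cdot\#\{\text{such }t'\in U\}$. Therefore
$$\sum_tc_t^2\le4L^2(2k+1)^2|U|\le C\Gamma^2v|\omega|.$$
With $\theta=1/(\Gamma\sqrt v)$, (F2) gives $Ee^{\theta F_\omega}\le e^{C_1|\omega|}$ for a constant $C_1$. By Jensen's inequality and (3),
$$E\max_\omega\Big\{F_\omega-\Gamma\sqrt v\Big(C_1+\ln\frac1y\Big)|\omega|\Big\}\le\frac1\theta\ln\sum_\omega y^{|\omega|}\le\frac{C\Gamma n}{\sqrt v}\,y^\beta. \tag{8}$$

*Step 3: all types.* Fix $\mu$, put $a=n/\mu$, and take $y^\beta=\min(1,v/a)$ in (8). The right sides sum to at most
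$$C\Gamma\Big(\sum_{v\le a}\mu\sqrt v+\sum_{v>a}\frac n{\sqrt v}\Big)\le C\Gamma\sqrt{n\mu}.$$
Since $\alpha<1/2$, the amount subtracted in (8) for each region $A$ is
$$\Gamma\sqrt v\Big(C_1+\frac1\beta\ln_+\frac av\Big)\le C\Gamma\Big(a^{1/2-\alpha}\|A\|^\alpha+\frac{\|A\|}{\sqrt a}\Big).$$
Over a packing, the terms $\|A\|/\sqrt a$ sum to at most $\sqrt{n\mu}$. The planar regions not yet treated have at most three sites, and for them $G(A)\le3L\le3\Gamma a^{1/2-\alpha}\|A\|^\alpha$. Also $EG(\mathcal T)\le C\Gamma\sqrt n$ by Lemma 4.

Let $Y_\mu$ be the inner supremum in the definition of $Y$. Combining these bounds with (7), and taking $\lambda$ to be a large enough multiple of $\Gamma$, we get $EY_\mu\le-2\tau\sqrt\mu$ for every $\mu$.

*Step 4: all $\mu$.* Both $Y_\mu$ and $Y$ change by at most $2(2k+1)L$ when one noisy symbol changes. By (F2),
$$Ee^{Y/\tau}\le\sum_\mu Ee^{Y_\mu/\tau}\le e^{1/2}\sum_{j\ge0}e^{-2\cdot2^{j/2}}<1 .$$
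Hence $EY\le0$, and the tail bound follows from (F2). $\blacksquare$

#### 3.4.2 The scheme

The denoiser $\hat{\mathbf X}^k$ applies a scene $\hat{\mathbf S}$ which, together with some $\hat\mu$, minimizes
$$\sum_t\ell_t(\mathbf S_t)+\lambda\operatorname{pen}_\mu(\mathbf S) \tag{9}$$
to within an additive $\Gamma$. The minimization is over hierarchical scenes if $d=2$, and over all scenes if $d\ge3$. The scheme depends only on the noisy data and does not use $m$.

**Theorem 2.** *For every $N$, $k$, $x\in\mathcal X^{\mathcal T}$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$L_{\hat{\mathbf X}^k}(x,Z)-D_{k,m}(x,Z)\le C\Gamma\sqrt{\frac mn}+2(2k+1)L\sqrt{\frac{2\ln(1/\delta)}n}$$
*simultaneously for all $1\le m\le n$. Moreover, $E[L_{\hat{\mathbf X}^k}-D_{k,m}]\le C\Gamma\sqrt{m/n}$.*

*Proof:* Let $\mathbf S^*$ attain $D_{k,m}$, and choose $\mu$ with $m/2<\mu\le m$. If $d=2$, use Lemma 3 to replace $\mathbf S^*$ by a hierarchical scene that uses the same denoiser at every site. By (6), in either case $\operatorname{pen}_\mu(\mathbf S^*)\le C\sqrt{nm}$. Both $\hat{\mathbf S}$ and $\mathbf S^*$ are simple, so
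$$\begin{aligned}\sum_t\Lambda_t(\hat{\mathbf S}_t)&\le\sum_t\ell_t(\hat{\mathbf S}_t)+\lambda\operatorname{pen}_{\hat\mu}(\hat{\mathbf S})+Y\\&\le\sum_t\ell_t(\mathbf S^*_t)+\lambda\operatorname{pen}_\mu(\mathbf S^*)+\Gamma+Y\\&\le nD_{k,m}+2\lambda\operatorname{pen}_\mu(\mathbf S^*)+\Gamma+2Y .\end{aligned}$$
Divide by $n$ and apply Lemma 5. $\blacksquare$

**Corollary 1.** *If $k=k_n$ and $m=m_n\ge1$ satisfy $(k+1)|\mathcal Z|^{2k}m=o(n)$, then for every infinite clean array,*
$$\limsup_{N\to\infty}\big[L_{\hat{\mathbf X}^k}-D_{k,m}\big]\le0\quad\text{a.s.}$$

*Proof:* The hypothesis implies $k=O(\log n)$. Take $\delta=n^{-2}$ in Theorem 2 and use the Borel–Cantelli lemma. $\blacksquare$

#### 3.4.3 The converse

Call $(\Pi,\Lambda)$ *nontrivial* if there are a distribution $P$ on $\mathcal X$, a symbol $z^*$, and two reconstructions $a,b$ such that:

- both $a$ and $b$ minimize $\sum_xP(x)\Pi(x,z^*)\Lambda(x,\cdot)$;
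- $\Lambda(x,a)\ne\Lambda(x,b)$ for some $x$ with $P(x)\Pi(x,z^*)>0$.

A condition of this kind appears in [4]. It holds for Hamming loss on the binary symmetric channel with crossover probability $p\in(0,\frac12)$: take $P(1)=p$ and $z^*=1$.

**Theorem 3.** *If $(\Pi,\Lambda)$ is nontrivial, there is $c=c(d,\Pi,\Lambda)>0$ such that for all $N$, $k$ and $1\le m\le n$, every denoiser $\hat{\mathbf X}$ satisfies*
$$\max_xE\big[L_{\hat{\mathbf X}}-D_{k,m}\big]\ge c\sqrt{m/n}.$$
*This remains true when the genie is confined to one suitable packing, known to the denoiser. Hence for fixed $k$ the minimax regret is $\Theta(\sqrt{m/n})$.*

*Proof:* Let $g=\lfloor m^{1/d}\rfloor$. Partition $Q$ into $g^d$ half-open boxes, each a union of unit cubes centered at sites and each containing at least $n/(2g)^d$ sites. Draw the clean symbols independently from $P$. Every denoiser then has expected loss at least the single-letter Bayes risk $R$.

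Take two Bayes rules that differ only at $z^*$, where they output $a$ and $b$. Their loss differences
$$W_t=\mathbf 1\{Z_t=z^*\}\big(\Lambda(X_t,a)-\Lambda(X_t,b)\big)$$
are i.i.d., centered, bounded and not identically zero. The genie can use the better rule in each box $A$, so
$$ED_{k,m}\le R-\frac1{2n}\sum_AE\Big|\sum_{t\in A}W_t\Big|.$$
The inequality $E|V|\ge(EV^2)^{3/2}(EV^4)^{-1/2}$ shows that each term of the sum is at least $c\sqrt{|A|}$. The average regret is therefore at least $c\sqrt{g^d/n}$, and $g^d\ge m/2^d$. $\blacksquare$

### 3.5 Algorithm and complexity

Let $d=2$. For fixed $\mu$ and $s_0$, the objective (9) is additive over the leaves of a trapezoid tree.

**Algorithm 1.**

1. For each $\mu$ and $s_0$, visit the trapezoids $A$ in order of cardinality and compute
$$V(A)=\min\Big\{\sum_{t\in A}\ell_t(s_0),\ \ \min_s\sum_{t\in A}\ell_t(s)+\lambda\Big(\frac n\mu\Big)^{1/2-\alpha}|A|^\alpha,\ \ \min_{A',A''}\big[V(A')+V(A'')\big]\Big\}.$$
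The last minimum is over splits of $A$ by a half-plane into two nonempty trapezoids.
2. Choose $\mu$ and $s_0$ to minimize $V(\mathcal T)+\lambda\sqrt{n\mu}$.
3. Trace back the minimizing scene and apply it to the noisy data.

**Theorem 4.** *Fix $k$ and the alphabets.*

*a) Algorithm 1 computes the denoiser of Theorem 2 in $O(n^8\log n)$ arithmetic operations.*

*b) If it is restricted to dyadic rectangles and to splits that halve a side, it uses $O(n\log n)$ operations. The bounds of Theorem 2 then hold against all scenes with at most $m$ axis-parallel rectangular regions.*

*Proof:* a) By induction, $V(A)$ is the minimum over all trees rooted at $A$. Half-planes cut out $O(n^2)$ sets of sites, so there are $O(N^2n^4)=O(n^5)$ trapezoids. Each has $O(n^2)$ splits, and each split is handled in $O(n)$ operations. There are $O(\log n)$ values of $\mu$.

b) There are $O(n)$ dyadic rectangles. Each has at most two splits, and its sums of estimated losses, one for each context and each $\sigma$, are obtained from those of its halves.

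It remains to replace Lemma 3. A rectangle $A=I\times I'$ is the disjoint union of the products $J\times J'$ of maximal dyadic subintervals. Each length occurs at most twice in each factor, so $\sum|J\times J'|^\alpha\le C|A|^\alpha$.

Every family of disjoint dyadic rectangles is a set of leaves of a halving tree, by the following known argument (see [20]). A dyadic rectangle that is not itself a member cannot contain both a member of full width and a member of full height, since these would meet. So one of its two halvings cuts no member, and we recurse. The proof of Theorem 2 now applies unchanged. $\blacksquare$

Trying every $s_0$ contributes a factor $|\mathcal S|^{|\mathcal Z|^{2k}}$ to the running time. To compete only with scenes whose regions cover $\mathcal T$, one can drop the first option in the recursion, and this factor with it. The minimization over $s$ separates over contexts.

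### 3.6 Remarks

1. The proof of Theorem 2 allows $m$ to be replaced by $1+\big(\sum_A(\|A\|/n)^{\alpha}\big)^{1/(1-\alpha)}$, where the sum is over the regions of the scene being compared with. Many very small regions therefore cost little.

2. Non-convex regions are covered whenever they can be cut into admissible convex ones. In particular, vertical decomposition turns a planar map with $m$ straight edges into $O(m)$ convex regions. The lengths of the edges do not enter the bound.

3. Thickness enters only through (4) and the lower bound on volume. Lemma 2 removes this assumption in the plane, but the same count fails in high dimension. For $d\ge4$, a grid with $n$ sites can carry $n^{\Theta(n)}$ non-crossing geometric graphs [21].

4. The upper and lower bounds match in $m$ and $n$. We do not claim that the dependence of $\Gamma$ on $k$ is optimal.

## 4 Examples

### 4.1 A dense packing with no similar neighbors

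One might try to prove Theorem 1 by describing each body relative to a similar body nearby. The following packing in $\mathbb R^3$ shows that such a neighbor need not exist.

For $(p,q,r,s)\in\{1,\dots,h\}^4$ put
$$b=\frac1h\big(p+\sqrt3r,\ \sqrt3s+q\big),\qquad w=\frac1h\big(\sqrt3s-q,\ p-\sqrt3r\big),$$
and consider the segment $\{(b+tw,t):0\le t\le1\}$. We have $h^2\det(b,w)=p^2+q^2-3(r^2+s^2)$, and this form has no nontrivial integer zero. Any two of the segments therefore satisfy $|\det(\Delta b,\Delta w)|\ge h^{-2}$. Since $|\Delta w|\le4$, it follows that $|\Delta b+t\Delta w|\ge h^{-2}/4$ for all $t$.

Thicken each segment by a horizontal square of side $h^{-2}/8$. This gives $m=h^4$ disjoint rods of total volume $1/64$ in a box of bounded size. The convex hull of any two rods contains a tetrahedron of volume at least $h^{-2}/6$, which is more than $10\sqrt m$ times the volume of a rod. After rescaling into a fine enough grid the rods are thick, so Theorem 2 covers this packing when $f\ge6$.

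### 4.2 Lattice triangulations

For $d=2$ the following bound is known, with good constants [22].

**Corollary 2.** *A $d$-dimensional lattice polytope of volume $V$ has at most $e^{C_dV}$ triangulations into lattice simplices.*

*Proof:* Sort the simplices by the power of two $v\ge1/(2\,d!)$ for which their volume lies in $[v,2v)$. A triangulation has at most $V/v$ simplices in this class. By Theorem 1 with $y=1$, their set of ellipsoids has at most $e^{CV/v}$ possible values. By (4), each ellipsoid corresponds to at most $(Cv)^{d+1}$ simplices. The logarithm of the number of triangulations is thus at most $CV\sum_v(1+\ln_+v)/v\le C_dV$. $\blacksquare$

## 5 Concluding Remarks

A denoiser that sees only noisy data can match the best segmentation into $m$ convex regions with regret $\Theta(\sqrt{m/n})$, the order already needed when the segmentation is given. This holds in every dimension, because disjointness leaves only a bounded amount of entropy per region.

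Three questions remain open. Can the optimal regret be attained in polynomial time for $d\ge3$? Can the near-linear running time for rectangles be extended to all convex regions of the plane? Is the thickness assumption needed for $d=3$?
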